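\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{A Short Self-Contained Proof of the Best Responses Correspondence
for Bounded-Degree Graphical Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a graphical game, the payoff of each agent is determined by the actions in
its neighborhood. Hirvonen, Schmid, Chatterjee and Schmid showed that if fair
best-response dynamics converge in $T(n)$ rounds on $n$-node networks of
constant maximum degree, then a Nash equilibrium can be computed in
$O(\log^* n+T(n))$ rounds of the LOCAL model. The algorithm is deterministic
for a constant initial profile and randomized for a random one. Their proof
applies a distributed coloring theorem to the square of the network. We give a
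short proof of both statements that relies on no outside result. Its main step
is a variant of Cole--Vishkin color reduction: each node keeps the first bit in
which its label differs from that of each neighbor, and erases all other bits.
Neighbors still differ, and the labels are now sparse, so they can be written
down much more briefly.
\end{abstract}

\section{Introduction}

Selfish agents in a network often react only to what their neighbors do.
Graphical games~\cite{KLS} model this situation, and a basic question about
them is how long the agents need to settle on an equilibrium when they take
turns playing best responses. Hirvonen, Schmid, Chatterjee and
Schmid~\cite{HSCS} (see also the later version~\cite{HSCS2}) approach this
question through distributed computing. Their main theorem, the \emph{best
responses correspondence}~\cite[Theorem~3.2]{HSCS}, turns convergence in $T(n)$
rounds on bounded-degree networks into a distributed algorithm with running
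time $O(\log^* n+T(n))$. They use it to derive lower bounds on convergence
times.

The proof in~\cite{HSCS} colors the square of the network with $\Delta^2+1$
colors, where $\Delta$ is the maximum degree, and lets the color classes move
in turn. Scheduling by colors is a standard way to run a sequential process in
a local model; see Even et al.~\cite{EMR}, Ghaffari et al.~\cite{GKM} and the
survey of Rozho\v{n}~\cite{Roz}. The difficulty lies in finding the coloring,
and for this the proof cites Barenboim~\cite{Bar}. His algorithm uses
arbdefective colorings and builds on that of Linial~\cite{Lin}, which in turn
needs cover-free set families. Maus~\cite{Maus} gives a considerably simpler
coloring algorithm, based on polynomials over a finite field.

For constant $\Delta$ there is an older and more elementary route. Cole and
Vishkin~\cite{CV} shorten the labels on an oriented cycle by looking at the
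first bit in which consecutive labels differ. Goldberg and Plotkin~\cite{GP}
and Goldberg, Plotkin and Shannon~\cite{GPS} extend this to bounded degree,
where the new label can be taken to be a sequence of (position, value) pairs,
one for each neighbor. As noted in~\cite[Section~2.1.1]{Roz}, this route gives
$2^{O(\Delta\log\Delta)}$ colors without cover-free families. Combined with
scheduling by colors, it gives the simplest proof of the correspondence that we
can assemble from the literature, and it is the work closest to ours.

This paper proves the correspondence from the definitions. We keep the
two-phase outline of~\cite{HSCS}, but we need neither the square of the
network, nor a set family, nor a reduction to a prescribed number of colors.
The first differing bit is the idea of Cole and Vishkin. Our change is to use
it only for \emph{erasing}: both ends of an edge keep that bit where it is, and
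all bits that are not kept become zero. The new labeling is proper because each
edge has kept a bit that separates its ends, and it compresses because it is
sparse. Compared with the sequence of pairs, this dispenses with the recorded
values, with the ordering of the neighbors, and with the case distinction
between equal and unequal positions. We have not seen the step in this form,
but it is a close relative of the one in~\cite{CV,GP,GPS}, and our gain over
that route is confined to this step.

We close with a case study of the coloring game. It shows that the coloring
theorem used in~\cite{HSCS} is itself a consequence of the correspondence, and
it yields a running time that is polynomial in $\Delta$.

\section{Model}

We work in the model of~\cite{HSCS}. Throughout, $N=(V,E)$ is a network with
$n$ nodes whose degrees are bounded by a constant integer $\Delta\ge1$.
Logarithms are to base two. We set $\log^* z=1$ for $z\le2$, and
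$\log^* z=1+\log^*(\log z)$ otherwise.

\subsection{Graphical games}

In a \emph{graphical game} on $N$, every node $v$ is an agent with a set of
actions and a utility function that depends only on the actions of $v$ and its
neighbors. A \emph{profile} assigns an action to each agent. A \emph{best
response} of $v$ maximizes its utility given the actions of its neighbors, and
a profile is a \emph{Nash equilibrium} if every agent plays a best response.
When an agent \emph{moves}, it adopts a best response, chosen by a fixed
tie-breaking rule.

In a \emph{fair round} the agents move one after another, each exactly once.
The dynamics \emph{converge in $T$ rounds} from a given profile if, for every
order of play, the profile after $T$ fair rounds is a Nash equilibrium. In a
\emph{constant} initial profile all agents start with the same prescribed
action. In a \emph{random} one they draw their actions independently. In the
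random case we say that the dynamics converge in $T$ rounds \emph{with error
$\varepsilon$} if, for each fixed order of play, the profile after $T$ fair
rounds is a Nash equilibrium with probability at least $1-\varepsilon$. This
holds in particular if, with that probability, all orders lead to an
equilibrium.

\subsection{Distributed algorithms and locally verifiable labelings}

In the LOCAL model~\cite{Lin} the nodes work in synchronous rounds. In a round,
each node exchanges messages of any size with its neighbors and performs any
local computation. In the deterministic model the nodes have distinct names of
a known length $b=O(\log n)$. In the randomized model they have private random
bits instead. Each node knows $\Delta$ and its own part of the game. It also
knows $n$, as is implicit in~\cite{HSCS}, where the simulation stops after
$T(n)$ fair rounds.

Each agent can check that it plays a best response by looking at its neighbors.
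The Nash equilibria of a game $G$ therefore form a \emph{locally verifiable
labeling} (LVL), which we denote by $P(G)$. An algorithm \emph{solves} $P(G)$
if every node outputs an action and these actions form a Nash equilibrium.

We call a labeling or coloring of the nodes \emph{proper} if adjacent nodes
receive different values.

\section{Distributed simulation of best responses}

Our goal is the following theorem of Hirvonen et al.~\cite{HSCS}. We make the
error probability in the second part explicit.

\begin{theorem}[best responses correspondence]\label{thm:main}
Let $T$ be a function, and let $G$ be a graphical game on an $n$-node network
of constant maximum degree.
\begin{enumerate}
\item Suppose that best responses converge in $T(n)$ rounds from a constant
initial profile. Then a deterministic LOCAL algorithm solves $P(G)$ in
$O(\log^* n+T(n))$ rounds.
\item Suppose that they converge in $T(n)$ rounds with error $\varepsilon$ from
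a random initial profile. Then a randomized LOCAL algorithm solves $P(G)$ in
$O(\log^* n+T(n))$ rounds with probability at least $1-\varepsilon-2^{-n}$. In
particular, convergence with high probability gives success with high
probability.
\end{enumerate}
\end{theorem}

\subsection{Proving the correspondence}

The nodes first shorten their names to constant length and then use them as
time slots. Fix a constant $C\ge1$ large enough that $\Delta(2+\log C)\le C$.

\begin{lemma}[erasing]\label{lem:erase}
From a proper labeling by strings of a common length $b\ge1$, the nodes can
compute in at most $\log^* b$ rounds a proper labeling by strings of a common
length at most $2C$. All strings here are binary.
\end{lemma}

\begin{proof}
Let the current labels have $\ell$ bits. In one round, neighbors exchange
labels, and each edge \emph{marks} the first position in which the labels of
its ends differ. Every node keeps its bits in the positions marked by its own
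edges, and sets all its other bits to $0$. The labeling stays proper, since
both ends of an edge keep the position that it marked.

Each label now has at most $\Delta$ ones. Replace it by the increasing list of
their positions in $\{1,\dots,\ell\}$, padded with zeros to $\Delta$ entries.
This encoding is injective, so we obtain a proper labeling with
$\ell'=\Delta(1+\lfloor\log\ell\rfloor)$ bits.

If $\ell\le Cz$ for a real number $z\ge2$, then
\[
  \ell'\;\le\;\Delta(1+\log C+\log z)\;\le\;\Delta(2+\log C)\log z
  \;\le\;C\log z .
\]
Thus each round replaces $z$ by $\log z$. Starting from $z=b$, we reach
$z\le2$ within $\log^* b$ rounds.
\end{proof}

The second lemma is the standard scheduling argument.

\begin{lemma}[taking turns]\label{lem:turns}
Let the nodes be given a proper coloring $c\colon V\to\{0,\dots,k-1\}$ and
their initial actions. Order the agents by increasing color, breaking ties by
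any fixed enumeration of $V$. In $kT$ rounds, each node can compute its action
after $T$ fair rounds played in this order.
\end{lemma}

\begin{proof}
In round $s=0,\dots,kT-1$, all nodes send their current actions to their
neighbors, and then the nodes of color $s\bmod k$ move. These nodes are
pairwise nonadjacent, so none of them reads an action that another one changes.
Moving simultaneously therefore has the same result as moving one after
another, and each block of $k$ rounds carries out one fair round in the stated
order.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For the first part, apply Lemma~\ref{lem:erase} to the $b$-bit names. Read as
integers, the resulting labels form a proper coloring with $k\le4^C$ colors.
Now use Lemma~\ref{lem:turns} to play $T(n)$ fair rounds from the constant
profile. By assumption the outcome is a Nash equilibrium. The number of rounds
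is at most
\[
  \log^* b+4^C\,T(n)=O(\log^* n+T(n)).
\]

For the second part, each node draws its initial action and, independently, a
uniformly random name of $b=2n$ bits. We still have $\log^* b=O(\log^* n)$. Run
the same algorithm, letting an edge with equal labels mark nothing. The names
fail to be distinct with probability at most $\binom n2 2^{-2n}\le2^{-n}$.
Conditioning on any choice of distinct names fixes the order of play and leaves
the distribution of the initial profile unchanged. The outcome is then a Nash
equilibrium with probability at least $1-\varepsilon$.
\end{proof}

\subsection{Case study: coloring with $\Delta+1$ colors}

The proof of Theorem~\ref{thm:main} is complete, and this subsection is not
needed for it. Consider the coloring game~\cite{KSM} with $\Delta+1$ colors as
actions. An agent has utility $1$ if no neighbor shares its color, and $0$
otherwise. A free color is always available, so the Nash equilibria are exactly
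the proper colorings. One fair round reaches an equilibrium from any profile,
because on each edge the agent that moves later avoids the final color of the
other.

For this game, Theorem~\ref{thm:main} says that bounded-degree networks can be
$(\Delta+1)$-colored in $O(\log^* n)$ rounds. Applied to the square of $N$,
whose degrees are at most $\Delta^2$, this is the fact that the proof
in~\cite{HSCS} cites. Hence every proof of the correspondence also establishes
that coloring theorem. Moreover, properly $3$-coloring the $n$-cycle takes
$\Omega(\log^* n)$ rounds deterministically~\cite{Lin}, so the term $\log^* n$
cannot be removed. The same example shows that a distributed lower bound of
order exactly $\log^* n$ need not transfer to best responses, so the bounds
in~\cite[Corollary~3.3]{HSCS} should be assumed to be $\omega(\log^* n)$.

The coloring game also lets us avoid the large constant $4^C$. We use the
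familiar method of repeatedly halving a palette (compare~\cite{GPS,KW}).

\begin{corollary}\label{cor:delta}
Given distinct $b$-bit names and initial actions, the nodes can simulate $T$
fair rounds of best responses, in some order that does not depend on the
initial actions, in
\[
  \log^* b+O(\Delta^2\log(2\Delta))+(\Delta+1)T
\]
rounds. The implied constant does not depend on $\Delta$.
\end{corollary}

\begin{proof}
We may take $C=4\Delta\log(2\Delta)$. Indeed, $C\le4\Delta^2$, so
$2+\log C\le4+2\log\Delta\le C/\Delta$. Apply Lemma~\ref{lem:erase} to get
labels of $\ell\le2C$ bits, and let neighbors exchange them. Let $N_j$ be the
spanning subgraph formed by the edges whose ends differ within the first $j$
bits. Then $N_0$ has no edges, so one color suffices for it, and $N_\ell=N$.

A proper $(\Delta+1)$-coloring of $N_{j-1}$, paired with bit $j$, is a proper
$2(\Delta+1)$-coloring of $N_j$. Use it in Lemma~\ref{lem:turns} to play one
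fair round of the coloring game on $N_j$. This gives a proper
$(\Delta+1)$-coloring of $N_j$. After $2(\Delta+1)\ell$ rounds in all we have a
proper $(\Delta+1)$-coloring of $N$. Finally, apply Lemma~\ref{lem:turns} to
the given game with $k=\Delta+1$.
\end{proof}

\section{Conclusion}

On networks of constant maximum degree, the best responses correspondence
follows from two observations: a node needs only $\Delta$ bits of its label to
stay different from its neighbors, and nonadjacent agents can move at the same
time. The simulation uses no property of best responses other than their
locality. It therefore applies to any deterministic update rule that reads only
the actions of an agent and its neighbors.

The approach has limitations. Its outline is the classical one, and what we
have simplified is the way it is carried out. The additive dependence on
$\Delta$ in Corollary~\ref{cor:delta} is also worse than what the coloring
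algorithms of~\cite{Bar,Maus} provide. This has no effect on
Theorem~\ref{thm:main}, but those algorithms remain preferable when the degree
grows with $n$.

\begin{thebibliography}{99}

\bibitem{Bar}
L.~Barenboim.
Deterministic $(\Delta+1)$-coloring in sublinear (in $\Delta$) time in static,
dynamic, and faulty networks.
\emph{J. ACM} 63(5):47:1--47:22, 2016.

\bibitem{CV}
R.~Cole and U.~Vishkin.
Deterministic coin tossing with applications to optimal parallel list ranking.
\emph{Information and Control} 70(1):32--53, 1986.

\bibitem{EMR}
G.~Even, M.~Medina, and D.~Ron.
Best of two local models: Local centralized and local distributed algorithms.
arXiv:1402.3796, 2014.

\bibitem{GKM}
M.~Ghaffari, F.~Kuhn, and Y.~Maus.
On the complexity of local distributed graph problems.
In \emph{Proc. STOC}, 2017.

\bibitem{GP}
A.~V. Goldberg and S.~A. Plotkin.
Parallel $(\Delta+1)$-coloring of constant-degree graphs.
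\emph{Information Processing Letters} 25(4):241--245, 1987.

\bibitem{GPS}
A.~V. Goldberg, S.~A. Plotkin, and G.~E. Shannon.
Parallel symmetry-breaking in sparse graphs.
\emph{SIAM J. Discrete Math.} 1(4):434--446, 1988.

\bibitem{HSCS}
J.~Hirvonen, L.~Schmid, K.~Chatterjee, and S.~Schmid.
Classifying convergence complexity of Nash equilibria in graphical games using
distributed computing theory.
arXiv:2102.13457, 2021.

\bibitem{HSCS2}
J.~Hirvonen, L.~Schmid, K.~Chatterjee, and S.~Schmid.
On the convergence time in graphical games: A locality-sensitive approach.
In \emph{Proc. OPODIS 2023}, LIPIcs 286, 11:1--11:24, 2024.

\bibitem{KLS}
M.~Kearns, M.~L. Littman, and S.~Singh.
Graphical models for game theory.
In \emph{Proc. UAI}, 253--260, 2001.

\bibitem{KSM}
M.~Kearns, S.~Suri, and N.~Montfort.
An experimental study of the coloring problem on human subject networks.
\emph{Science} 313(5788):824--827, 2006.

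\bibitem{KW}
F.~Kuhn and R.~Wattenhofer.
On the complexity of distributed graph coloring.
In \emph{Proc. PODC}, 2006.

\bibitem{Lin}
N.~Linial.
Locality in distributed graph algorithms.
\emph{SIAM J. Comput.} 21(1):193--201, 1992.

\bibitem{Maus}
Y.~Maus.
Distributed graph coloring made easy.
In \emph{Proc. SPAA}, 2021. arXiv:2105.05575.

\bibitem{Roz}
V.~Rozho\v{n}.
Invitation to local algorithms.
arXiv:2406.19430, 2024.

\end{thebibliography}

\end{document}
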